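# Over Long Missions, Locally Optimal Online Planning Is as Hard as Exhaustive Search

Claude

*Autonomous unpublished manuscript*

Abstract— **Online POMDP solvers for continuous action spaces often settle for a local optimum, in the hope that it is much cheaper than a global one. This paper tests that hope for the compass stencil on a mesh of $K$ actions in $d$ dimensions. We ask that, after every history shorter than $T$ and with probability $1-\varepsilon$, no neighbouring action beat the planner's choice by more than $\varepsilon$, given the planner's own later behaviour. We prove three worst-case results for every fixed discount factor $\gamma$ and mesh resolution. First, let $d$ be superlogarithmic and subpolynomial in $1/\varepsilon$, and let the generative model be callable from any belief. One decision then costs $\varepsilon^{-(3+o(1))T}$ calls if $T=o(d)$, and has the exponent of exhaustive search if $T/d\to\infty$. Second, for deterministic problems in any fixed dimension, the cost is $\Theta(\varepsilon^{-\ln K/\ln(1/\gamma)})$, that of exhaustive search, once $T\ge C\ln^2(1/\varepsilon)$. Third, for known deterministic models with $T=d-1$ and $\varepsilon=\Theta(1/d)$, the problem is NP-hard under randomized reductions.**

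## I. INTRODUCTION

A robot that plans online has two standard ways of saving time. It can ignore the distant future, because rewards are discounted. It can also ignore distant actions, and compare a candidate action only with its neighbours.

Each saving is well understood on its own. Discounting makes the cost of a globally near-optimal decision independent of the length of the mission [9]. Local search finds an $\varepsilon$-local maximum of a bounded function on a $d$-dimensional mesh with $O(d/\varepsilon)$ evaluations.

Seiler, Kurniawati and Singh [13] combine the two in GPS-ABT, which runs a pattern search at every node of a belief tree. They state that it reaches a global optimum when the Q-values are unimodal, and a local optimum otherwise. The second case is the general one. They give neither a definition of that optimum nor a bound on its cost.

This paper shows that, for planners that must be locally optimal at every node, the two savings cannot be combined in the worst case. The value of an action depends on which local optimum the planner will select at the next step. That selection can turn on a difference of order $\varepsilon$ one step later, and still change the value by a constant. Each level of search can therefore undo the damping caused by discounting.

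We bound the resulting cost from both sides. In the high-dimensional regime of Theorem 1, nested search through the *whole* mission has the optimal exponent for short missions. For long missions, exhaustive search has the optimal exponent. Theorem 2 gives the latter conclusion, up to a constant factor, for deterministic problems in every fixed dimension. Theorem 3 shows that knowing the model does not remove the difficulty.

Section II gives background and earlier work, and Section III states the results. Section IV proves the upper bounds. Section V proves the main lower bound, and Section VI treats two deterministic problems. Section VII lists what remains open.

## II. RELATED WORK

### A. POMDP Background

We consider POMDPs with action space $[0,1]^d$, rewards in $[0,1]$ and discount factor $\gamma\in(0,1)$. The effective horizon is $H=1/\ln(1/\gamma)$. A *history* $h$ is a sequence of $|h|$ action–observation pairs. It determines a belief and is a node of the belief tree.

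One call to the *generative model* takes a history and an action. It returns an observation and a reward, drawn independently from their law under the corresponding belief. For fully observed problems this is the usual generative model, and all our lower bounds use fully observed problems. For partially observed problems, our upper bounds assume this ability to sample from beliefs.

Fix $q\ge2$. The *mesh* $G$ is the regular grid with $q$ points per axis, identified with $\{0,\dots,q-1\}^d$. It has $K=q^d$ points. Write $\operatorname{dist}$ for $\ell_1$ distance in these coordinates. Points at distance one are *neighbours*, and a point together with its neighbours is a compass stencil. In our hard problems any other action is rounded to the mesh, so simulating it gives no advantage.

An *online planner* receives the current history, calls the generative model, and returns a mesh action. It induces a randomized policy $\pi$. Let $Q^\pi(h,a)$ be the expected discounted reward for taking $a$ after $h$ and then following $\pi$. Let $Q^*$ and $V^*$ be the optimal values over mesh policies. The performance difference identity [8] is

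$$Q^*(h,a)-Q^\pi(h,a)=\mathbb E\sum_{i\ge1}\gamma^i\big(V^*(h_i)-Q^*(h_i,a_i)\big),\tag{1}$$

where $(h_i,a_i)$ are the histories and actions that follow $(h,a)$ under $\pi$.

### B. Related Planners and Lower Bounds

Sparse sampling [9] finds a globally near-optimal action at a cost independent of the state space. For a fixed finite action set and discount factor, multilevel methods make the cost polynomial in $1/\varepsilon$ [3]. Belomestny [4], [5] gives matching bounds and exact exponents for several regular classes of dynamics. For regular nested expectations of fixed depth, the cost can be brought close to $\varepsilon^{-2}$ [14]. Theorem 1 shows that local planning in high dimension has no such depth-independent exponent.

For continuous actions, Lim, Tomlin and Sunberg [11] prove global convergence using a search that covers the action space. GPS-ABT [13] and value-gradient tree search [10] refine actions locally. We know of no earlier bounds on the cost of local optimality for online planners.

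The closest planning lower bound is due to Weisz, Amortila and Szepesvári [16]. They show that global near-optimality can be exponentially hard when $Q^*$ is linear in known features. Lower bounds for a single local search go back to Aldous [2]. Our one-step construction uses the ideas of a hidden ascending path [2], [1] and of clock coordinates [17].

Our backward induction resembles the unravelling of the centipede game [12]. Hardness at a constant discount factor is known for stationary equilibria of general-sum stochastic games [6], whereas our problems have one agent. Finally, a local search problem in the class PLS cannot be NP-hard unless NP = coNP [7]. That barrier does not apply here, because checking a planner's local optimality involves its behaviour at other histories.

## III. OVERVIEW OF THE RESULTS

A pattern search in a belief tree stops when no stencil point is better, each point being valued by the decisions made in its own subtree. The following definition asks for this property at every node.

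*Definition 1:* A planner is *$\varepsilon$-locally optimal for $T$ steps* if, for every history $h$ of mesh actions with $|h|<T$, its output $a$ satisfies

$$Q^\pi(h,a')\le Q^\pi(h,a)+\varepsilon\quad\text{for all neighbours }a'\text{ of }a\tag{2}$$

with probability at least $1-\varepsilon$.

Let $N$ be the smallest worst-case number of calls per decision with which this can be achieved on every POMDP. Let $N_{\rm det}$ be the same quantity for problems with deterministic transitions, observations and rewards. Put

$$P=H\ln K=\frac{d\ln q}{\ln(1/\gamma)}.$$

Enumerating all action sequences of length $H\ln(1/\varepsilon)$ takes about $\varepsilon^{-P}$ calls.

*Theorem 1:* Fix $q$ and $\gamma$. Let $\varepsilon\to0$, with $d/\ln(1/\varepsilon)\to\infty$ and $d=\varepsilon^{-o(1)}$. Let $T\ge1$ depend arbitrarily on $\varepsilon$. Then

$$(1-o(1))\Big(\frac1{3T}+\frac1P\Big)^{-1}\le\frac{\ln N}{\ln(1/\varepsilon)}\le(1+o(1))\min\{3T,P\}.\tag{3}$$

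The same bounds hold for $N_{\rm det}$ with $T$ in place of $3T$. The lower bounds hold even if $Q^*(h,\cdot)$ has exactly one local maximum on the mesh whenever $|h|<T$.

The two sides of (3) differ by a factor of at most $2+o(1)$. They agree asymptotically when $T=o(d)$ and when $T/d\to\infty$. In the first case $N=\varepsilon^{-(3+o(1))T}$ for every fixed $\gamma$, even when $T$ is far beyond $H\ln(1/\varepsilon)$.

*Theorem 2:* Fix $d\ge1$, $q$ and $\gamma$. There is a constant $C$ such that, for all small $\varepsilon$ and all $T\ge C\ln^2(1/\varepsilon)$,

$$N_{\rm det}=\Theta(\varepsilon^{-P}).$$

All constants depend only on $d$, $q$ and $\gamma$.

*Theorem 3:* Fix $q$ and a rational $\gamma$. Consider deterministic problems given by an initial state and a circuit that computes transitions and rewards. Suppose that a randomized polynomial-time planner is $\varepsilon$-locally optimal for $T$ steps on all of them, where

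$$T=d-1,\qquad \varepsilon=\frac{\gamma(1-\gamma)^2}{3qd}.$$

Then NP = RP. Conversely, with an NP oracle, local optimality for every $T$ and $\varepsilon$ can be achieved from the current state in time polynomial in the circuit size and $1/\varepsilon$.

## IV. DETAILS OF THE PLANNERS

### A. Nested Compass Search

Fix a default action $\bar a\in G$, and put

$$\ell=\Big\lceil H\ln\frac8{(1-\gamma)\varepsilon}\Big\rceil,\qquad J=(2d+1)\Big(1+\frac2{(1-\gamma)\varepsilon}\Big),\qquad w=\Big\lceil\frac{32\ln(2J/\varepsilon)}{(1-\gamma)^2\varepsilon^2}\Big\rceil.$$

For deterministic problems take $w=1$.

**Algorithm 1** NESTED-SEARCH($h$)

```
1: if |h| ≥ T then return ā.
2: a = ā.
3: loop
4:    for each a' in the stencil of a not yet estimated do
5:       Q̂(a') = mean discounted reward of w independent
              episodes of ℓ steps from h that start with a'
              and choose later actions by NESTED-SEARCH.
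6:    if some neighbour a' has Q̂(a') > Q̂(a) + ε/2 then
7:       a = a'.
8:    else return a.
```

*Lemma 1:* Algorithm 1 is $\varepsilon$-locally optimal for $T$ steps. It makes at most $\ell(1+Jw)^T$ calls per decision.

*Proof:* Estimates lie in $[0,1/(1-\gamma)]$, and each move raises the current estimate by more than $\varepsilon/2$. Hence at most $J$ actions are estimated.

Truncating an episode changes its return by at most $\varepsilon/8$. By Hoeffding's inequality, each sampling error exceeds $\varepsilon/8$ with conditional probability at most $\varepsilon/J$. Deterministic problems have no sampling error. Thus, with probability at least $1-\varepsilon$, all estimates are within $\varepsilon/4$ of $Q^\pi$. The stopping rule then gives (2).

Let $C_t$ be the largest cost at depth $t$, and let $S_t=\ell+\sum_{i\ge t}C_i$. Then $S_T=\ell$ and $C_t\le JwS_{t+1}$. Therefore $S_t\le(1+Jw)S_{t+1}$. ■

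In the regime of Theorem 1, this bound is $\varepsilon^{-(3+o(1))T}$. For deterministic problems it is $\varepsilon^{-(1+o(1))T}$.

### B. Exhaustive Search

*Lemma 2:* Let $\varepsilon'=(1-\gamma)^2\varepsilon/4$. Suppose that, at every history, a planner returns an action with $Q^*(h,a)\ge V^*(h)-\varepsilon'$ with probability at least $1-\varepsilon'$. Then it is $\varepsilon$-locally optimal for every $T$.

*Proof:* By (1), $Q^*-Q^\pi\le2\varepsilon'/(1-\gamma)^2=\varepsilon/2$. For such an action $a$ and any $a'$,

$$Q^\pi(h,a')\le V^*(h)\le Q^\pi(h,a)+\varepsilon/2+\varepsilon'.\qquad■$$

In a deterministic problem it suffices to find the best action sequence of length $\ell'=\lceil H\ln(1/((1-\gamma)\varepsilon'))\rceil$. This takes at most $2K^{\ell'}$ calls, which proves the upper bound in Theorem 2. For a circuit, the best sequence can be found in polynomial time with an NP oracle. This proves the converse in Theorem 3.

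In general, sparse sampling [9] meets the hypothesis of Lemma 2. It uses a tree of depth $H\ln(1/\varepsilon)+O(1)$, with $\operatorname{poly}(1/\varepsilon,\ln K)$ sampled successors per action. Since $\ln(1/\varepsilon)=o(\ln K)$ in Theorem 1, its cost is $\varepsilon^{-(1+o(1))P}$. This completes the upper bounds.

## V. THE COST OF CONVERGENCE TO A LOCAL OPTIMUM

### A. Steep Problems

From now on let

$$\lambda=\frac{3\varepsilon}{(1-\gamma)^2}.$$

Call a problem *steep* if it has two properties:

1) When $|h|<T$, every non-optimal action has a neighbour whose $Q^*$-value is larger by at least $\lambda$.
2) When $|h|\ge T$, every action is optimal.

*Lemma 3:* On a steep problem, a planner that is $\varepsilon$-locally optimal for $T$ steps returns an optimal action with probability at least $1-\varepsilon$ at every history.

*Proof:* The claim holds for $|h|\ge T$. Suppose it holds for all histories longer than $h$. By (1),

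$$0\le Q^*(h,\cdot)-Q^\pi(h,\cdot)\le\varepsilon/(1-\gamma)^2.$$

Every non-optimal action at $h$ therefore has a neighbour whose $Q^\pi$-value is larger by at least $2\varepsilon/(1-\gamma)^2>\varepsilon$. So only optimal actions satisfy (2). ■

It remains to construct steep problems whose first optimal action is hard to find. In each construction, the slope at one step is paid only if later steps are played correctly.

### B. Nesting a Search Problem

A *landscape of slope $s$* is a random function $f:G\to[1/4,3/4]$ with a random *target* $x$. We require $f(x)=3/4$, and that every $a\ne x$ have a neighbour $a'$ with $f(a')\ge f(a)+s$.

In the *search game*, a player may evaluate or guess points. An *exact* evaluation of $a$ returns $f(a)$. A *noisy* evaluation returns an independent Bernoulli variable with mean $f(a)$. Guessing $x$ wins and ends the game, and after a wrong guess play continues. The landscape is *$(n,M)$-hard* if every randomized player satisfies

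$$\Pr(\text{win})\le\frac{\mathbb E[\text{evaluations}]}{n}+\frac{\mathbb E[\text{guesses}]}{M}.\tag{4}$$

*Lemma 4:* There are constants $c,C>0$, depending only on $q$, with the following property. If $ds\le c$ and $K\ge Cs^{-15}$, there is an $(n,M)$-hard landscape of slope $s$ with

$$c\,(ds)^{-\kappa}\le n\le s^{-3},\qquad M\ge cKs^8.$$

Here $\kappa=3$ for noisy evaluations and $\kappa=1$ for exact evaluations.

The proof is in the Appendix. The next lemma turns any hard landscape into a hard planning problem. Its condition on the slope does not involve $T$.

*Lemma 5:* Let a landscape of slope $s$ be $(n,M)$-hard, with $4\le n\le M$. Let $\varepsilon\le1/8$, and let $k\ge1$ be an integer with $\gamma^ks\ge2\lambda$. Then

$$N\ge\tfrac12\min\{(n/2)^T,(M/2)^k\}.$$

If the evaluations are exact, the same holds for $N_{\rm det}$. In the problems used, $Q^*(h,\cdot)$ has one local maximum on the mesh whenever $|h|<T$.

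*Proof:* **The problem.** The state is the history. Observations are independent and uniform on $\{1,\dots,U\}$. For exact evaluations take $U=1$.

Give each history $h$ with $|h|<T$ an independent copy $(f_h,x_h)$ of the landscape. Give each child $c=(h,a,o)$ a *prize* $B(c)$, obtained by a separate evaluation of $f_h$ at $a$. These data are drawn once and define the problem.

An action at $h$ is *correct* if it equals $x_h$ or if $|h|\ge T$. A history $g$ is a *$j$-hit* of $h$ if it lies at least $j$ levels below $h$ and its first $j$ actions after $h$ are correct. In particular, $h$ and all its descendants are $0$-hits.

The step ending in $g$ earns $B(c)$ if $g$ lies exactly $k$ levels below a history $c$ with $1\le|c|\le T$ and is a $k$-hit of $c$. Otherwise it earns zero. We allow the planner to *query* any history $g$ and learn this reward. This is at least as informative as a call to the generative model.

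**Steepness.** Consider the event that

$$\Big|\frac1U\sum_oB(h,a,o)-f_h(a)\Big|\le\frac{(1-\gamma)s}4\quad\text{for all }a\text{ and all }|h|<T.\tag{5}$$

It always holds for exact evaluations. For noisy ones, the number of conditions is polynomial in $U$, and each fails with probability exponentially small in $U$. Choose $U$ so that (5) has probability at least $7/8$.

Let $\pi^\circ$ always play a correct action. Under (5), for $|h|<T$,

$$Q^{\pi^\circ}(h,a)=\beta_h\mathbf 1\{a=x_h\}+\gamma^k\big(f_h(a)+z_h+e_h(a)\big),\qquad|e_h(a)|\le s/4.$$

Here $\beta_h\ge0$ collects the pending prizes of $h$ and its ancestors. The constant $z_h=\frac34\sum_{i=1}^{T-|h|-1}\gamma^i$ accounts for the prizes below the children of $h$.

Every $a\ne x_h$ thus has a neighbour that is better by at least $\gamma^ks/2\ge\lambda$. From depth $T$ on, actions do not affect rewards. So $\pi^\circ$ is greedy for its own Q-values and is optimal. The problem is steep, and $x_h$ is the only local maximum at $h$.

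By Lemma 3, a locally optimal planner returns the target at the root with probability at least $(7/8)^2>3/4$.

**Games on subtrees.** For $1\le t\le T$ and $0\le j\le k$, define a game $\Gamma(t,j)$ on the subtree of a history $h$ of length $t$. Queries at most $k$ levels below $h$ are answered by zero. Deeper queries receive their true answers. The first query that is a $j$-hit of $h$ wins and ends the game.

Let $p(t,j)$ be the least constant such that every player satisfies

$$\Pr(\text{win})\le p(t,j)\,\mathbb E[\text{queries}].$$

Clearly $p(t,j)\le1$. We claim that, for $t<T$ and $j\ge1$,

$$p(t,j)\le\frac{p(t+1,k)}n+\frac{p(t+1,j-1)}M.\tag{6}$$

Fix a player of $\Gamma(t,j)$. For a child $c=(h,a,o)$, let $N_c$ count its queries in the subtree of $c$. Define two events:

- $X_c$: some query is a $(j-1)$-hit of $c$.
- $Y_c$: $a\ne x_h$, and some query is a $k$-hit of $c$.

We first show that

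$$\Pr(X_c)\le p(t+1,j-1)\,\mathbb EN_c,\qquad\Pr(Y_c)\le p(t+1,k)\,\mathbb EN_c.\tag{7}$$

The landscapes at and below $c$, together with the prizes strictly below $c$, are independent of all other data. A player of $\Gamma(t+1,i)$ at $c$, where $i\in\{j-1,k\}$, can therefore draw the other data itself. It runs the given player and forwards the queries in the subtree of $c$. It stops if the given player wins through another child. When $i=k$ and $a=x_h$, it makes no queries at all.

Before the first $i$-hit of $c$, there has been no $k$-hit of $c$, and $\Gamma(t,j)$ has not been won through $c$. So the simulation is faithful up to and including that query, and it forwards at most $N_c$ queries. It wins exactly on $X_c$ or $Y_c$, respectively. This proves (7).

Next we turn the given player into a player of the search game for $f_h$. It draws all data except $f_h$ and the prizes of the children of $h$. When a query is the first $(j-1)$-hit of a child $(h,a,o)$, it guesses $a$. If play continues and the answer requires that child's prize for the first time, it evaluates $a$.

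This player wins exactly when $\Gamma(t,j)$ is won. It makes at most $\sum_c\mathbf 1_{X_c}$ guesses. Since a $k$-hit is also a $(j-1)$-hit, it never evaluates $x_h$, and so it makes at most $\sum_c\mathbf 1_{Y_c}$ evaluations. Now (4) and (7) give (6).

**Solving the recursion.** We have

$$p(t,j)\le(2/n)^{T-t}+(2/M)^j.\tag{8}$$

This is immediate for $t=T$ or $j=0$. Otherwise it follows from (6) by induction, because $1/n+1/M\le2/n$ and

$$\frac{(2/M)^k}n+\frac{(2/M)^{j-1}}M\le\Big(\frac1n+\frac12\Big)(2/M)^j\le(2/M)^j.$$

Finally, consider a planner that makes at most $N$ queries at the root. Simulate it in the search game, using its output as the only guess. Nothing ends this run early, so the argument for (7) applies to $k$-hits of every child. The expected number of evaluations is thus at most $p(1,k)N$. By (4),

$$\frac34\le\frac{p(1,k)N}n+\frac1M.$$

Hence $N\ge n/(2p(1,k))$, and (8) gives the result. ■

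### C. Proof of Theorem 1

The upper bounds were proved in Section IV. Let $\kappa=3$ for $N$ and $\kappa=1$ for $N_{\rm det}$. Fix $\xi\in(0,1)$, and put

$$\theta=\frac{\kappa T}{\kappa T+P},\qquad k=\lceil(1-\xi)\theta H\ln(1/\varepsilon)\rceil,\qquad s=2\lambda\gamma^{-k}.$$

Then $s\ge\varepsilon$ and $s=O(\varepsilon^\rho)$, where $\rho=1-(1-\xi)\theta\ge\max\{\xi,1-\theta\}$. The assumptions on $d$ imply those of Lemma 4 for small $\varepsilon$. They also give $4\le n\le M$ and

$$\ln(n/2)\ge(1-o(1))\kappa(1-\theta)\ln(1/\varepsilon),\qquad\ln(M/2)\ge(1-o(1))\ln K.$$

By Lemma 5, the logarithm of the cost divided by $\ln(1/\varepsilon)$ is at least

$$(1-o(1))\min\{\kappa T(1-\theta),\,(1-\xi)\theta P\}.$$

Both $\kappa T(1-\theta)$ and $\theta P$ equal $(1/(\kappa T)+1/P)^{-1}$. Letting $\xi\to0$ completes the proof. ■

## VI. TWO DETERMINISTIC PROBLEMS

### A. Sliding Lock

This problem gives the lower bound in Theorem 2. Let $k$ be the largest integer with $\gamma^{k+1}\ge dq\lambda$. For small $\varepsilon$ we have $k\ge1$ and $K^k=\Theta(\varepsilon^{-P})$. Choose $C$ so that the hypothesis on $T$ implies $T\ge(k+1)\lceil k\log_2K\rceil$.

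The state is the sequence of past actions. A time $t<T$ is a *gate* if $t\equiv k\pmod{k+1}$. Correct actions are defined by independent hidden data:

- At a gate, the coordinate sum of the action must have a hidden, uniformly random parity.
- At any other time $t<T$, the action must equal a hidden uniform point $x_t\in G$.
- From time $T$ on, every action is correct.

Put $g_t(a)=1-\operatorname{dist}(a,x_t)/(dq)$ when $x_t$ is defined, and $g_t=1$ otherwise. At time $j\ge k+1$, the reward is $g_{j-k-1}(a_{j-k-1})$ if $a_{j-k},\dots,a_j$ are correct and every gate up to time $j$ was played correctly. All other rewards are zero.

*Proof of Theorem 2:* Correct play maximizes all future rewards simultaneously. After a failed gate, and from time $T$ on, all actions are optimal. Consider any other history $h$, of length $t$.

If $t$ is a gate, an incorrect action has value zero. Its neighbours are correct and have value at least $\gamma^{k+1}$. If $t$ is not a gate, then

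$$Q^*(h,a)=\beta_h\mathbf 1\{a=x_t\}+\gamma^{k+1}g_t(a)+\frac{\gamma^{k+2}}{1-\gamma},\qquad\beta_h\ge0.$$

A move towards $x_t$ gains at least $\gamma^{k+1}/(dq)\ge\lambda$. The problem is therefore steep. By Lemma 3, the first action must be $x_0$ with probability at least $1-\varepsilon$.

Any fixed query has a nonzero reward with probability at most $K^{-k}$. Before time $T$, it must match $k$ independent hidden points. From time $T$ on, it must match at least $k\log_2K$ independent parities.

Now run the planner with every reward reported as zero. Its queries and its output are independent of the hidden data. This run differs from the true one with probability at most $N_{\rm det}K^{-k}$. Hence

$$1-\varepsilon\le\frac1K+N_{\rm det}K^{-k},$$

and $N_{\rm det}\ge(1/2-\varepsilon)K^k$. Section IV-B gives the matching upper bound. ■

### B. Satisfiability

We use the theorem of Valiant and Vazirani [15] in the following form. Suppose a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of any Boolean formula that has exactly one. Then NP = RP.

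Let $F$ be a formula in $v$ variables, and put $d=v+1$ and $T=v$. Write an action as $(u,c)$, where $u$ has $v$ coordinates. Let $z_t\in\{0,1\}^t$ list the parities of $c_0,\dots,c_{t-1}$. Define

$$g(u,u')=1-\frac{\operatorname{dist}(u,u')}{vq}\ge\frac1q.$$

For $1\le t<v$, the reward is $g(u_{t-1},u_t)$ if $u_t$ is a satisfying assignment with prefix $z_t$. At time $v$, the reward is $g(u_{v-1},z_v)$ if $z_v$ satisfies $F$. All other rewards are zero.

The state is $(t,z_t,u_{t-1})$ until time $v$, and is absorbing afterwards. A circuit for this problem can be built from $F$ in polynomial time.

*Proof of Theorem 3:* Suppose that $F$ has exactly one satisfying assignment $x$. If $z_t$ is not a prefix of $x$, or if $t\ge v$, all actions are optimal. Otherwise, backward induction gives

$$Q^*(h,(u,c))=\beta_h\mathbf 1\{u=x\}+\mathbf 1\{c\equiv x_{t+1}\ (\mathrm{mod}\ 2)\}\Big(\gamma g(u,x)+\sum_{i=2}^{v-t}\gamma^i\Big),$$

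where $\beta_h\ge0$ is the immediate reward for $u=x$. Indeed, a wrong parity removes all later rewards. After a right parity, the best continuation plays $x$ and its successive bits.

If the parity of $c$ is wrong, changing $c$ by one gains at least $\gamma/q$. If it is right and $u\ne x$, a move towards $x$ gains at least $\gamma/(vq)$. Both gains are at least $\gamma/(dq)=\lambda$, so the problem is steep.

By Lemma 3, the planner's first action contains $x$ with probability at least $1-\varepsilon\ge1/2$. Thus NP = RP. The converse was proved in Section IV-B. ■

## VII. SUMMARY

Discounting limits how far a global search must look ahead, but it sets no such limit on a nested local search. For planners that are locally optimal after every history, Theorem 1 gives the optimal exponent in its high-dimensional regime for both short and long missions. Theorems 2 and 3 show that the difficulty remains for deterministic problems, both in fixed dimension and when the model is known.

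Two questions remain open. When $T$ is proportional to $d$, the exponents in (3) differ by a factor of up to two. Also, our lower bounds use local optimality at histories that the planner may never visit. They do not cover the weaker requirement of local optimality on average along its own trajectories.

## APPENDIX

This appendix proves Lemma 4.

### A. The Landscape

Put $R=dq$. Let $L+1=q^{m_0}$ be the largest power of $q$ not exceeding $1/(4Rs)$. Set

$$n_0=\lfloor L/(6R^2s^2)\rfloor\ \text{ for noisy evaluations},\qquad n_0=L-1\ \text{ for exact evaluations}.$$

Let $m$ be the least integer with $q^m\ge(L+2)n_0^2$. When $ds$ is small enough, we have $L\ge2$ and

$$n_0=\Theta((ds)^{-\kappa}),\qquad n_0\le s^{-3},\qquad q^{m_0}\le1/s,\qquad q^m=O(s^{-7}).$$

The assumption on $K$ therefore gives $m_0+2m\le d$.

Split the coordinates into a *clock* of $m_0$ coordinates, two *registers* of $m$ coordinates each, and a remainder. Number the registers $0$ and $1$. Number the clock positions $0,\dots,L$ along a Hamiltonian path of their grid.

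For $t<L$, let $W_t(a)$ be register $t\bmod2$ of $a$. Let $W_L(a)$ be register $L\bmod2$ together with the remainder. Draw independent *keys* $y_0,\dots,y_L$, with $y_t$ uniform over the possible values of $W_t$. The last key has $M_0=q^{d-m_0-m}=\Omega(Ks^8)$ possible values.

A point $a$ with clock $t$ is *open* if $t=0$ or $W_{t-1}(a)=y_{t-1}$. Otherwise it is *closed*. Put

$$\phi(a)=\begin{cases}(t+1)R-1-\operatorname{dist}(W_t(a),y_t),&a\text{ open},\\-t,&a\text{ closed}.\end{cases}$$

Open points with clock $t$ have $\phi\ge tR$. Each of the following moves therefore raises $\phi$ by at least one:

- From a closed point, decrease the clock.
- From an open point with $W_t\ne y_t$, move $W_t$ towards $y_t$.
- From an open point with $W_t=y_t$ and $t<L$, increase the clock.

The only point left is the open point with clock $L$ and $W_L=y_L$. This is the target $x$. The range of $\phi$ has length at most $2R(L+1)\le1/(2s)$. Hence

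$$f(a)=\tfrac34-s\,(\phi(x)-\phi(a))$$

is a landscape of slope $s$.

### B. Its Hardness

Since (4) is linear in the player's strategy, it suffices to treat deterministic players. In the noisy case, realize the $i$-th evaluation by comparing $f(a)$ with an independent uniform number $U_i$. For $t<L$, say that $y_t$ is *found* when an open point with clock $t+1$ is evaluated.

First consider the run in which all guesses are declared wrong, cut after $n_0$ evaluations. We show that

$$\Pr(y_{L-1}\text{ is found})\le1/n_0.\tag{9}$$

If $y_{L-1}$ is found, then either some $y_t$ is found while $y_{t-1}$ is not, or all of $y_0,\dots,y_{L-1}$ are found.

For the first case, fix $1\le t<L$ and treat all points with clock $t$ or $t+1$ as closed. The modified run is independent of $y_t$. It makes the same evaluations as the original run up to and including the first that finds $y_{t-1}$ or $y_t$. Summing over $t$, the first case has probability at most $(L-1)n_0q^{-m}$.

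With exact evaluations the second case is impossible, since $n_0<L$. With noisy evaluations, compare with a *null* model in which the distance term of $\phi$ is replaced by zero.

Fix the numbers $U_i$. In the null model, an answer depends on the keys only through whether the point is open. Given the $L$ times at which the keys are first found, one can therefore reconstruct the run and those keys. At most $n_0^L$ key tuples are thus found in full. The null probability of the second case is at most $(n_0q^{-m})^L$.

The true and null means lie in $[1/4,3/4]$ and differ by at most $Rs$. Given the keys and the past, each evaluation has $\chi^2$-divergence at most $6R^2s^2$. The likelihood ratio of the whole run therefore has null second moment at most $(1+6R^2s^2)^{n_0}\le e^L$. By the Cauchy–Schwarz inequality, the true probability of the second case is at most

$$(en_0q^{-m})^{L/2}\le en_0q^{-m}.$$

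The two cases together have probability at most $(L+2)n_0q^{-m}\le1/n_0$. This proves (9).

Now return to the actual game. Let $\nu$ and $\mu$ be the expected numbers of evaluations and guesses. A win implies one of three events:

- $E_1$: the player wins before finding $y_{L-1}$.
- $E_2$: the player makes more than $n_0$ evaluations.
- $E_3$: the player finds $y_{L-1}$ within $n_0$ evaluations.

To bound $E_1$, condition on the numbers $U_i$ and on all keys except $y_L$. Consider the run with all guesses declared wrong, cut just before $y_{L-1}$ is found. It does not depend on $y_L$. Suppose its guesses contain $r$ distinct values of $W_L$. Then $E_1$ has conditional probability at most $r/M_0$.

The actual game follows this run at least until a guess has $W_L=y_L$. If $y_L$ is among the $r$ values, its position among them is uniform. The game therefore makes at least $r/2$ guesses in conditional expectation. Hence $\Pr(E_1)\le2\mu/M_0$.

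Markov's inequality gives $\Pr(E_2)\le\nu/n_0$.

If the player never evaluates, $E_3$ is empty. Otherwise, being deterministic, it always either evaluates at least once or wins before doing so. Then $1\le\nu+\Pr(E_1)$, and (9) gives $\Pr(E_3)\le(\nu+\Pr(E_1))/n_0$.

Altogether,

$$\Pr(\text{win})\le\frac{2\nu}{n_0}+\frac{4\mu}{M_0}.$$

This is (4) with $n=n_0/2$ and $M=M_0/4$. ■
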